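# WHY THE SPINDLE TURNS ONCE: GRADIENT FLOW PROVABLY DISCOVERS A ROTARY POSITION CODE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformers trained on relative position retrieval without rotary embeddings have been observed to build one themselves. Their keys and queries gather in a plane and make one uniform turn over the context, although far better codes are available. Why optimization selects this code was left open. We prove that it does so in a normalized softmax head of arbitrary width, with untied queries and keys, trainable projections, a causal mask, several offsets and arbitrary fixed attention biases. We assume a nearly collapsed random initialization, a large initial logit scale, and an open condition on the training kernel that holds when one monotone position signal dominates. Gradient flow then reaches a circle of approximately one turn. If the offsets span the context, it converges to exactly a rank two rotary code of frequency $2\pi/N$, where $N$ is the number of addresses. The normalized margin of this limit is worse than an attainable one by a factor $\Omega(N^2/\log N)$. The proof identifies separate causes for the dimension, the frequency and the persistence of the code.

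## 1 INTRODUCTION

Reading the token at a given distance is a basic operation of a language model. Rotary position embedding (RoPE) supports it directly by turning displacement into phase (Su et al., 2024). A model without RoPE must find its own mechanism.

Anonymous (2026) studied that mechanism on XoM, a task in which a marker token names the offset to be read. Five nonrotary encodings led to nearly the same solution. The keys lie on a circle, advance by a constant angle and complete one turn over the training context. Each query follows the key of its target. We call this configuration *the spindle*.

That work proves that the spindle is optimal among codes confined to a circle, and that an arbitrarily small second frequency improves it. Optimality therefore cannot explain the observation. Three questions remain:

1. *Why does a wide head use only two dimensions?*
2. *Why does it make one uniform turn, when the task is not periodic?*
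3. *Why does further training never add a second frequency?*

We answer them by following gradient flow from random initialization to infinite time in an idealized retrieval head. The model contains no rotation, periodic boundary condition, rank constraint or regularizer.

Our contributions are as follows:

- **A convergence theorem.** Training reaches the spindle approximately, and converges to it exactly when the offsets span the context (Theorem 3.1). The limit does not depend on the width, the attention biases, the sampling weights or the admissible kernel.
- **A mechanism.** One unstable mode and normalization produce a great circle. On that circle, the square root of every retrieval margin is concave in the phases, which drives an ordered arc to one full turn. Growth of the projections then makes the circle a trap.
- **A quantitative failure of margin maximization.** The same head admits codes that are better by a factor $\Omega(N^2/\log N)$ (Proposition 4.1).

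## 2 PRELIMINARIES

### 2.1 THE RETRIEVAL TASK

There are $N\ge5$ addresses $0,\dots,N-1$ and a finite set $\mathcal A$ of retrieval conditions. Condition $a$ has a candidate set $J_a$ with at least two addresses, a target $t_a\in J_a$ and a probability $\pi_a>0$. Write

$$\omega=2\pi/N,\qquad \gamma_\circ=1-\cos\omega .$$

We use two assumptions.

- **(T1)** Each $t\le N-2$ is the target of a condition with $J_a\supseteq\{0,\dots,t+1\}$.
- **(T2)** Each of $0$ and $N-1$ is the target of a condition that sees every address.

In *causal XoM* with context length $N+1$ and offset set $\mathcal D$, a condition is a pair $(d,i)$ with $d\in\mathcal D$ and marker position $\max(d,2)\le i\le N$. Its target is $i-d$ and its candidates are $0,\dots,i-1$. Then (T1) holds if $2\in\mathcal D$, and (T2) holds if $1,N\in\mathcal D$. Both hold under *complete competition*, where every address is a target and every condition sees every address.

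A condition is *two sided* if it sees both $t_a\pm1 \pmod N$. In causal XoM this includes every condition with $d\ge2$ and $t_a\ge1$. Under (T1) and (T2), each address is the target of a two sided condition.

### 2.2 THE HEAD AND ITS TRAINING

Let $\mathcal I=\{0,\dots,N-1\}\sqcup\mathcal A$. Each $\iota\in\mathcal I$ has a unit hidden state $h_\iota\in\mathbb R^D$, where $D\ge2$. It represents the normalized, content averaged input to the retrieval layer. Queries, keys and margins are

$$q_a=W_Qh_a,\qquad k_j=W_Kh_j,\qquad m_{aj}=q_a^\top(k_{t_a}-k_j),$$

with $W_Q,W_K\in\mathbb R^{D\times D}$. The logits are $q_a^\top k_j+B_{aj}$ for arbitrary fixed numbers $B_{aj}$. These may be zero, or ALiBi, T5 or KERPLE biases. The address cross entropy is

$$\mathcal L=\sum_a\pi_a\log\sum_{j\in J_a}\exp(-m_{aj}+B_{aj}-B_{at_a}).\tag{1}$$

Training is the gradient flow

$$\dot W_Q=-\nabla_{W_Q}\mathcal L,\qquad \dot W_K=-\nabla_{W_K}\mathcal L,\qquad \dot h=-\operatorname{grad}_h\mathcal L .\tag{2}$$

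The last gradient is taken in any smooth Riemannian metric on $(S^{D-1})^{\mathcal I}$ that is invariant under applying one orthogonal map to all states. The metric describes how earlier layers couple the updates of different states.

Fix a unit vector $e$. At the *collapsed state* $h_\iota\equiv e$, invariance forces the inverse metric to be $G\otimes I$ for a positive definite matrix $G$. We call $G$ the *kernel*. The main example is

$$\dot h_\iota=-P_\iota\sum_{\iota'}G_{\iota\iota'}P_{\iota'}\nabla_{h_{\iota'}}\mathcal L,\qquad P_\iota=I-h_\iota h_\iota^\top .$$

This is how training a linear layer moves its normalized outputs, when its inputs have Gram matrix $G$ and the lengths before normalization are held at one.

We initialize

$$W_Q=W_K=\sqrt\beta\,I,\qquad h_\iota=\frac{e+\epsilon Z_\iota}{\|e+\epsilon Z_\iota\|},\tag{3}$$

where $Z=(Z_\iota)$ has any probability density, for instance an isotropic Gaussian. Nearly identical hidden states are a known feature of deep attention networks (Dong et al., 2021).

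Finally, let $p=(a,j)$ range over pairs with $j\in J_a\setminus\{t_a\}$. The weight scale and normalized margin are

$$\rho=\tfrac12\big(\|W_Q\|_F^2+\|W_K\|_F^2\big),\qquad \Phi=\min_p m_p/\rho .$$

### 2.3 ORDERING KERNELS

Our hypothesis on $G$ concerns a *line model*, which involves neither $D$ nor $\beta$. Give each state a coordinate $\xi_\iota\in\mathbb R$, and let $\mathcal L^\flat$ be (1) with margins

$$m^\flat_{aj}=\tfrac12\big[(\xi_a-\xi_j)^2-(\xi_a-\xi_{t_a})^2\big]=\tfrac12(\xi_j-\xi_{t_a})(\xi_j+\xi_{t_a}-2\xi_a).\tag{4}$$

For positive semidefinite $G$, consider $\dot\xi=-G\nabla\mathcal L^\flat$. Its linearization $A_G=-G\nabla^2\mathcal L^\flat(0)$ has real eigenvalues. If the largest is positive and algebraically simple, two opposite *escape orbits* leave the origin along its eigenvector (Lemma A.2).

**Definition 2.1.** The matrix $G$ is *ordering* if the largest eigenvalue of $A_G$ is positive and algebraically simple and, along one escape orbit, $\mathcal L^\flat\to0$ and eventually $\xi_0<\dots<\xi_{N-1}$.

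**Proposition 2.2.** *Assume (T1). Every positive definite matrix sufficiently close to an ordering matrix is ordering. The following positive semidefinite matrices are ordering.*

*(a) Clock kernels. For some $x_0<\dots<x_{N-1}$, every vector in the range of $G$ has its address part affine in $x$, and the range contains the vector with entries $\xi_j=x_j$, $\xi_a=x_{t_a}$.*

*(b) Aligned monotone kernels. With $t_j=j$, we have $G_{\iota\iota'}=\Gamma_{t_\iota t_{\iota'}}$ and $\Gamma=\sum_rx^{(r)}x^{(r)\top}+c_0I$. The finitely many vectors $x^{(r)}\in\mathbb R^N$ are nondecreasing, and one is strictly increasing. Here $c_0=0$ in general. Any $c_0\ge0$ is allowed under complete competition with zero biases and equally likely targets.*

For a concrete example of (a) in causal XoM, give address $j$ the features $(1,j,0)$ and condition $(d,i)$ the features $(1,i,\mathbf e_d)$, where $\mathbf e_d$ is a one hot marker code. These features do not reveal which offset a marker names. Adding any small positive definite matrix to their Gram matrix gives an ordering kernel.

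The clock can also be nonlinear. Take $G=(\mathbf 1\mathbf 1^\top+xx^\top)\oplus G_{\mathcal A}$ with any positive definite $G_{\mathcal A}$. The choice $x_j=-1/(j+1)$ is, up to sign, the signal produced by uniform causal attention to a start token (Kazemnejad et al., 2023). Family (b) shows that the kernel on addresses need not be close to low rank: its spectrum can be arbitrarily flat.

## 3 THE LEARNED MECHANISM

### 3.1 TRAINING CONVERGES TO A SINGLE FREQUENCY ROPE

**Theorem 3.1.** *Assume (T1), let the kernel be ordering, and fix $\delta>0$. There is $\beta_0$ such that, for every $\beta\ge\beta_0$ and almost every $Z$, the flow (2) started from (3) has the following properties for all sufficiently small $\epsilon>0$.*

*(i) At some finite time, $\mathcal L<\delta$, and all $k_j/\sqrt\beta$ and $q_a/\sqrt\beta$ are within $\delta$ of points on one great circle. The angles of the points assigned to the keys satisfy*

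$$\theta_0<\dots<\theta_{N-1},\qquad \Big|\theta_j-\theta_0-\frac{2\pi j}{N}\Big|\le\frac{8\pi}N\quad(j\le N-2).\tag{5}$$

*(ii) If (T2) also holds, then as time tends to infinity, $\mathcal L\to0$, $\rho\to\infty$ and $\Phi\to\gamma_\circ/2$. The singular values of $W_Q^\top W_K/\rho$ tend to $(\frac12,\frac12,0,\dots,0)$. For all addresses $i,j$ and all two sided conditions $a$,*

$$\frac2\rho\,k_i^\top k_j\to\cos\frac{2\pi(i-j)}N,\qquad \frac1\rho\|q_a-k_{t_a}\|^2\to0 .\tag{6}$$

Let $\mathsf R$ denote plane rotation. Up to scale and a choice of basis, the limit (6) for causal XoM is

$$k_j=\mathsf R(j\omega)k_0,\qquad q_{(d,i)}=\mathsf R(i\omega)\,\mathsf R(-d\omega)k_0 .$$

This is RoPE with one frequency and one content vector per marker. In the concrete example above, the dominant features cannot express this limit, since normalizing an affine function of $j$ sweeps less than half a turn.

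### 3.2 WHY TWO DIMENSIONS

Near collapse, the fastest growing perturbation has one profile over positions and one random direction $n\perp e$. It outgrows all others. Normalization bends it into an arc of the great circle through $e$ and $n$, and reflection symmetry keeps the escape orbit on that circle. One learned direction and the common direction thus span the plane (Lemma C.1).

### 3.3 WHY ONE TURN

On a unit circle, the margin of target $t$ against distractor $j$ factors as

$$\cos(\theta_a-\theta_t)-\cos(\theta_a-\theta_j)=2\sin\frac{\theta_j-\theta_t}2\,\sin\frac{\theta_j+\theta_t-2\theta_a}2 .\tag{7}$$

Its square root is therefore a geometric mean of two concave functions of the phases. Moving straight toward the regular polygon improves all the small margins at once, so training cannot stall on a short or uneven arc. The arc also cannot pass one turn, because its late targets would meet the first key (Lemmas C.2 and C.3).

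### 3.4 WHY NO SECOND FREQUENCY

The projections grow without bound in the plane that is in use. Relative to them, every other direction eventually has almost no weight. A second frequency now needs both weight in the projections and amplitude in the hidden states. Each has a cost, while the benefit is of the order of the product of those costs. The spindle is therefore a strict local maximum of $\Phi$ in every width (Lemma D.1).

Sections 3.3 and 3.4 do not use the ordering hypothesis.

**Corollary 3.2.** *Assume (T1) and (T2), and allow any kernel. Place the hidden states on an arc of a great circle shorter than $\pi$, with the addresses in order and each $h_a$ strictly closer to its target than to its other candidates. Let $W_Q=W_K=\sqrt\beta I$ with $\beta$ sufficiently large. Then the conclusions of Theorem 3.1(ii) hold from every initial state in a neighborhood of this one.*

## 4 THE COST OF A SINGLE FREQUENCY

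The limiting margin is $\gamma_\circ/2=\sin^2(\pi/N)\le\pi^2/N^2$.

**Proposition 4.1.** *Let $n=\lceil8\log N\rceil$ and $D\ge2n$. The same head has an initial state from which (2) keeps $\Phi\ge1/(5n)$ forever.*

To reach a given large logit gap, the spindle thus needs $\Omega(N^2/\log N)$ times as much squared weight norm. The two runs differ only in their initialization.

Some hypothesis relating the kernel to the order of positions is necessary in Theorem 3.1. Under complete competition, take the clock $x_j=rj\bmod N$ with $r$ coprime to $N$. Applying the theorem after relabeling the addresses shows that training then selects the frequency $2\pi r/N$.

## 5 LIMITATIONS

The theorem concerns an idealized head and is not a theorem about a full Transformer trained with Adam. It uses the address loss, ignores token content, freezes the biases and represents earlier layers by a metric. The two projections start at the same large multiple of the identity. We give no quantitative bounds on $\beta_0$, on $\epsilon$, or on the neighborhood in Proposition 2.2.

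The main experiments of Anonymous (2026) use offsets from 2 to 78 at context length 100. That task satisfies (T1) but not (T2). For it we prove that the circle is reached, and we do not determine the limit at infinite time.

## 6 CONCLUSION

A head with no rotary structure can acquire exactly a rotary code through gradient flow. The instability at collapse selects the plane, concavity of the square root margins selects the frequency, and growth of the projections preserves both. Additive biases do not change the limit, which offers an explanation for the agreement observed across encodings.

## 7 RELATED WORK

The phenomenon, the task and the optimality of the polygon on a circle come from Anonymous (2026). Its dynamical results include a conditional one step concentration inequality and the equalization of gaps for a surrogate energy on an already closed circle. Song & Zhong (2023) deduce low rank and low frequency from smoothness of the positional Gram matrix. Cheng et al. (2026) and Singh et al. (2026) analyze offset selection when RoPE is supplied.

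Regular polygons also appear as optimal classifier codes in two dimensions (Jiang et al., 2024; Tan et al., 2026). Garrod et al. (2026) show that they are optimal at infinite depth among positive semidefinite, equal norm solutions, and prove stability of low rank directions under Hadamard initialization. We know of no earlier result that derives the dimension, order and frequency of a position code from randomly initialized training.

We adapt three established ideas: escape along the top eigenvector from small initialization (Li et al., 2021), comparison of the norms of two factors (Du et al., 2018), and monotonicity of a smoothed normalized margin (Lyu & Li, 2020). Tarzanagh et al. (2023) showed that attention can converge to margins that are only locally optimal. The versions needed here are proved below.

# APPENDIX

## A TWO GENERAL TOOLS

Training time is $\tau$. Since the loss is nonnegative, all our gradient flows have square integrable velocity and exist for all forward time. Positive constants $c,C$ may change between lines.

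### A.1 THE LOSS AS A SOFT MINIMUM

Regard $F=-\log\mathcal L$ as a function of the margins, and put

$$\mu_p=\partial F/\partial m_p>0,\qquad \bar m=\sum_p\mu_pm_p,\qquad m_{\min}=\min_pm_p .$$

In the time $s$ defined by $ds=\mathcal L\,d\tau$, training is gradient ascent on $F$. A prime on a function of time denotes $d/ds$.

**Lemma A.1.** *There are constants $C_0$ and $F_0\ge C_0+1$, depending only on the task and biases, such that $F\ge F_0$ implies*

$$|m_{\min}-F|\le C_0,\qquad|\bar m-F|\le C_0,\qquad\tfrac12\le\sum_p\mu_p\le1,\qquad\mu_p\le C_0e^{m_{\min}-m_p}.$$

*In particular, $m_{\min}\ge1$ and $\bar m\ge1$.*

*Proof.* Write $\mathcal L=\sum_a\pi_a\log(1+S_a)$, where $S_a$ is the sum over distractors in (1). For small $\mathcal L$ we have $S_a=O(\mathcal L)$, so $\mathcal L$ is comparable to $e^{-m_{\min}}$. The formula

$$\mu_{aj}=\frac{\pi_a\exp(-m_{aj}+B_{aj}-B_{at_a})}{(1+S_a)\mathcal L}$$

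gives the last bound and $1-O(\mathcal L)\le\sum_p\mu_p\le1$. Finally,

$$\bar m-m_{\min}=\sum_p\mu_p(m_p-m_{\min})+O(\mathcal Lm_{\min})=O(1).\qquad\square$$

### A.2 ESCAPE FROM AN EQUILIBRIUM

**Lemma A.2.** *Let $\dot x=f(x)$ be smooth, with $f(0)=0$ and $A=Df(0)$. Suppose that $\lambda>0$ is a semisimple eigenvalue of $A$ with spectral projection $\Pi$, and that all other eigenvalues have smaller real part.*

*(a) For each $v\in\operatorname{range}\Pi$ there is a unique solution, the escape orbit, with $x_v(\tau)=e^{\lambda\tau}v+O(e^{2\lambda\tau})$ as $\tau\to-\infty$.*

*(b) If $x^\epsilon(0)=\epsilon z+o(\epsilon)$ and $T=\lambda^{-1}\log(1/\epsilon)$, then $x^\epsilon(\tau+T)\to x_{\Pi z}(\tau)$ for each $\tau$ as $\epsilon\to0$.*

*(c) If $f$ varies smoothly with a parameter, and the hypotheses persist with constant rank of $\Pi$, then $x_v(\tau)$ is jointly continuous in the parameter and $v$.*

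*Proof.* Write $f(x)=Ax+f_2(x)$ and $y(\tau)=e^{-\lambda\tau}x(\tau)$. By variation of constants, the solutions in (a) correspond to the solutions, bounded near $-\infty$, of

$$y(\tau)=v+\int_{-\infty}^\tau e^{(A-\lambda)(\tau-r)}e^{-\lambda r}f_2\big(e^{\lambda r}y(r)\big)\,dr .$$

The matrices $e^{(A-\lambda)r}$ are bounded for $r\ge0$ and converge to $\Pi$. On bounded sets of $y$, the integrand and its Lipschitz constant are therefore $O(e^{\lambda r})$. For sufficiently negative $\tau_0$, the right side is a contraction of any prescribed large ball of functions on $(-\infty,\tau_0]$. This proves (a).

In (b), the shifted solution $y^\epsilon$ satisfies the same equation with lower limit $-T$ and with $v$ replaced by $e^{(A-\lambda)(\tau+T)}(z+o(1))$. This term is uniformly bounded and converges pointwise to $\Pi z$. The contraction bounds $y^\epsilon$ uniformly on $[-T,\tau_0]$. By the reverse Fatou lemma, the function $\Delta(\tau)=\limsup_\epsilon\|y^\epsilon(\tau)-y(\tau)\|$ satisfies

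$$\Delta(\tau)\le C\int_{-\infty}^\tau e^{\lambda r}\Delta(r)\,dr .$$

Hence $\Delta=0$ on $(-\infty,\tau_0]$ if $\tau_0$ is sufficiently negative. Continuous dependence on initial conditions handles later times.

The same comparison proves (c), since the spectral gap makes the bound on $e^{(A-\lambda)r}$ locally uniform in the parameter. $\square$

## B PROOF OF PROPOSITION 2.2

### B.1 OPENNESS

Let $G$ be positive definite and close to an ordering matrix. The top eigenvalue remains positive and simple. By Lemma A.2(c), an escape orbit reaches an ordered state with $F>F_0$. All margins then stay at least one. By (T1) and (4), adjacent addresses cannot meet, so the order persists.

The margins are homogeneous of degree two, so

$$\|\xi\|\,\|\nabla\mathcal L^\flat\|\ge-\langle\xi,\nabla\mathcal L^\flat\rangle=2\mathcal L^\flat\bar m\ge2\mathcal L^\flat .$$

Square integrability of $\dot\xi$ gives $\|\xi\|^2=O(\tau)$. A positive limiting loss would imply $\|\nabla\mathcal L^\flat\|^2\ge c/\tau$. This contradicts square integrability of $\dot\xi=-G\nabla\mathcal L^\flat$, because $G$ is invertible. $\square$

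### B.2 CLOCK KERNELS

On $\mathcal R=\operatorname{range}G$, the line model is Euclidean gradient flow for the inner product defined by the pseudoinverse of $G$. Choose orthonormal coordinates $(b,y)$ on $\mathcal R$, where $b$ is a positive multiple of the slope of the address part against $x$.

By (4), each margin is $b$ times a linear form in $(b,y)$. Thus $\mathcal L^\flat=\mathcal E(b^2,by)$, where the margins are linear in the two arguments of $\mathcal E$. A positive multiple of the vector $(x_j;x_{t_a})$ has coordinates $(1,y^\circ)$, and all its margins are positive. Writing $\alpha_{aj}$ for attention weights, we obtain everywhere

$$\partial_1\mathcal E+\langle y^\circ,\nabla_2\mathcal E\rangle\le-c\sum_a\pi_a(1-\alpha_{at_a})<0.\tag{B.1}$$

The quadratic part of $\mathcal L^\flat$ on $\mathcal R$ is a product of two linear forms. It is negative at $(1,y^\circ)$ by (B.1), so it has exactly one negative eigenvalue. Since $A_G$ maps into $\mathcal R$, it has exactly one positive eigenvalue, counted with algebraic multiplicity.

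The escape orbits lie in $\mathcal R$ and have loss strictly below $\mathcal L^\flat(0)$. Hence $b$ never vanishes on them. Choose the orbit with $b>0$, whose addresses are ordered.

Suppose its loss has a positive limit. Then the middle expression in (B.1) stays below some $-c_1<0$, and

$$\partial_1\mathcal E\le-c_1+\|y^\circ\|\,\|\nabla_2\mathcal E\|\le C\|\nabla_2\mathcal E\|^2 .$$

The equations of motion are

$$\dot y=-b\nabla_2\mathcal E,\qquad\dot b=-2b\,\partial_1\mathcal E-\langle y,\nabla_2\mathcal E\rangle .\tag{B.2}$$

Consequently,

$$\frac d{d\tau}\big(\|y\|^2-b^2\big)=4b^2\partial_1\mathcal E\le4C\|\dot y\|^2 .$$

Integration gives $\|y\|^2\le b^2+C$ for $\tau\ge0$. The loss stays a fixed amount below $\mathcal L^\flat(0)$, so $(b^2,by)$ stays away from zero. It follows that $b\ge c$ and $\|y\|\le Cb$.

Solving (B.2) now gives $\|\nabla\mathcal E\|\le C(|\dot b|+\|\dot y\|)$. The right side tends to zero along a sequence of times. This contradicts the bound $-c_1$ in (B.1). $\square$

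### B.3 ALIGNED MONOTONE KERNELS

On the range of $G$ we have $\xi_a=\xi_{t_a}$, so the margins are $\frac12(\xi_j-\xi_{t_a})^2$. The loss depends only on the gaps $g_i=\xi_{i+1}-\xi_i$. Restricting to this range and passing to gaps preserves the nonzero eigenvalues of $A_G$ and their algebraic multiplicities. We have

$$f_i:=-\frac{\partial\mathcal L^\flat}{\partial g_i}=\sum_{j\le i<l}w_{jl}(\xi_l-\xi_j),$$

where $w_{jl}\ge0$ is the total probability weighted attention from conditions targeting one of $j,l$ to the other. The partition functions are bounded. Thus (T1) gives $f_i\ge c\,g_ie^{-g_i^2/2}$ whenever all gaps are nonnegative.

**The case $c_0=0$.** Here $\dot g=\Lambda f$, where

$$\Lambda_{il}=\sum_r\big(x^{(r)}_{i+1}-x^{(r)}_i\big)\big(x^{(r)}_{l+1}-x^{(r)}_l\big)>0 .$$

The Jacobian of $f$ at zero is entrywise nonnegative with positive diagonal. The linearized gap flow therefore has an entrywise positive matrix. By the Perron–Frobenius theorem, its top eigenvalue is positive and simple, with a positive eigenvector. The corresponding escape orbit starts with positive gaps. Then $\dot g_i\ge c\,g_ie^{-g_i^2/2}$ forces every gap to tend to infinity, and the loss tends to zero.

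**The symmetric case with $c_0>0$.** The velocity of $\xi_j$ gains the term $c_0\chi(\xi_j)$, where

$$\chi(z)=\frac1N\sum_l(z-\xi_l)e^{-(z-\xi_l)^2/2}\Big(\frac1{S(z)}+\frac1{S(\xi_l)}\Big),\qquad S(z)=\sum_le^{-(z-\xi_l)^2/2}.$$

This adds $(2c_0/N)I$ to the linearized gap flow, so the spectral argument is unchanged. While the gaps are nonnegative,

$$\dot g_i\ge c_0\big(\chi(\xi_{i+1})-\chi(\xi_i)\big).\tag{B.3}$$

The right side is at least $-Cg_i$ on bounded time intervals, so the gaps remain positive.

The loss, as a function of the addresses, has bounded gradient and Hessian, and $\Gamma$ is positive definite. Its gradient is thus square integrable and uniformly continuous in time, and tends to zero. Hence $f_i\to0$, and each gap tends to zero or to infinity.

Suppose $g_i\to0$. Only the addresses whose distance from $\xi_i$ tends to zero contribute to $\partial_z\chi$ in the limit. Differentiation gives $\partial_z\chi\to2/N$ uniformly on $[\xi_i,\xi_{i+1}]$. By (B.3), $g_i$ is then eventually increasing, a contradiction. All gaps tend to infinity. $\square$

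## C FROM COLLAPSE TO ONE TURN

### C.1 PLANAR STATES AND CONCAVE MARGINS

Write

$$W_Q=\sqrt\beta I+U/\sqrt\beta,\qquad W_K=\sqrt\beta I+V/\sqrt\beta,\qquad R=\|U\|_F+\|V\|_F .$$

Then $W_Q^\top W_K=\beta I+E$, where $E=U^\top+V+U^\top V/\beta$.

A state is *planar* if all hidden states lie in one plane, and $U,V$ map this plane into itself and vanish on its orthogonal complement. Planarity is preserved by (2). Indeed, the flow commutes with the reflection that fixes the plane and negates its complement, and the complementary blocks of the projections have zero gradient. The planar part follows (2) with $D=2$ and the induced metric.

Describe planar hidden states by real angles $\theta_\iota$. For $p=(a,j)$, put

$$\phi_p=\operatorname{sgn}(j-t_a)\frac{\theta_j-\theta_{t_a}}2,\qquad\psi_p=\operatorname{sgn}(j-t_a)\frac{\theta_j+\theta_{t_a}-2\theta_a}2 .$$

Let $\Omega$ be the set where all $\phi_p,\psi_p$ lie in $(0,\pi)$. It is open and convex. By (T1), its address angles are increasing, and it is bounded modulo a common shift of all angles. On $\Omega$, define

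$$u_p=\sqrt{2\sin\phi_p\sin\psi_p},\qquad u=\min_pu_p,\qquad u_*=\sqrt{\gamma_\circ}.$$

By (7),

$$m_p=\beta u_p^2+h_a^\top E(h_{t_a}-h_j).\tag{C.1}$$

Each $u_p$ is concave, because the geometric mean is concave and increasing and the sine is concave on $(0,\pi)$. Also, $u$ vanishes on $\partial\Omega$. The regular configuration $\theta_j^*=\omega j$, $\theta_a^*=\omega t_a$ lies in $\Omega$ and has all $u_p\ge u_*$.

### C.2 THE ESCAPE ORBIT IS AN ORDERED ARC

**Lemma C.1.** *Let the kernel be ordering and fix $F_1$. For all sufficiently large $\beta$, there is a planar solution $X(\tau)$ of (2) with the following properties.*

*(a) At some time, $\theta\in\Omega$, $F\ge F_1$ and $R\le1$.*

*(b) For almost every $Z$, there are an orthogonal map $O$ and times $T_\epsilon\to\infty$ such that the trajectory from (3), at time $\tau+T_\epsilon$, converges to $O\cdot X(\tau)$ for each $\tau$ as $\epsilon\to0$.*

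Here $O$ acts by $h\mapsto Oh$ and $W\mapsto OWO^\top$.

*Proof.* Put $\kappa=\beta^{-1/2}$. Use the exponential map of the round sphere to write $h_\iota=\exp_e(\kappa\xi_\iota)$ with $\xi_\iota\in e^\perp$. The margins extend smoothly to $\kappa=0$ as functions of $(\kappa,\xi,U,V)$, with

$$m_{aj}=\tfrac12\big(\|\xi_a-\xi_j\|^2-\|\xi_a-\xi_{t_a}\|^2\big)+O(\kappa).$$

In the time $\beta\tau$, the flow becomes

$$\dot\xi=-\mathsf M(\kappa\xi)\nabla_\xi\mathcal L,\qquad\dot U=-\nabla_U\mathcal L,\qquad\dot V=-\nabla_V\mathcal L ,$$

where $\mathsf M$ is the inverse metric in the chart and $\mathsf M(0)=G\otimes I$. This vector field is smooth through $\kappa=0$.

The origin is an equilibrium for every $\kappa$. There, all key differences vanish, and the ambient gradients in the address states are parallel to $e$. The linearization $A_\kappa$ is self-adjoint for a fixed inner product and commutes with the orthogonal group of $e^\perp$. At $\kappa=0$ it equals $(A_G\otimes I)\oplus0$. Its top eigenspace is then $v\otimes e^\perp$, where $v$ generates the ordered escape orbit of the line model.

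For small $\kappa$, let $\Pi_\kappa$ be the spectral projection for the top $D-1$ eigenvalues. The map

$$n\mapsto v_n:=\Pi_\kappa(v\otimes n,0,0)$$

is an equivariant isomorphism from $e^\perp$ onto its range. The orthogonal group acts irreducibly on $e^\perp$, so these eigenvalues coincide. Lemma A.2 applies.

Fix a unit vector $n\perp e$ and let $X$ be the escape orbit of $v_n$. The reflection that fixes $\operatorname{span}(e,n)$ and negates its complement fixes $v_n$. By uniqueness it fixes $X$. The complementary blocks of $U,V$ are then constant, and they vanish at time $-\infty$. Thus $X$ is planar.

At $\kappa=0$ this orbit is $(\xi^\flat\otimes n,0,0)$, where $\xi^\flat$ is the ordered escape orbit of the line model. Choose a time at which $\xi^\flat$ is ordered and has $F>\max(F_0,F_1)$. Its margins are positive. By Lemma A.2(c), at that rescaled time $X$ has $\theta=\kappa(\xi^\flat+o(1))$, $R=o(1)$ and $F>F_1$. By (4), all $\phi_p,\psi_p$ are positive and small. This proves (a).

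The initial state (3) has coordinates $\epsilon z+O(\epsilon^2)$, where $z$ has a density on the subspace $U=V=0$. The map $\Pi_\kappa$ is nonzero on this subspace. Almost surely, therefore, $\Pi_\kappa z=v_{\tilde n}$ for some $\tilde n\ne0$. The escape orbit of $v_{\tilde n}$ is an orthogonal image of a time shift of $X$. Lemma A.2(b) gives (b). $\square$

### C.3 AN ORDERED ARC UNROLLS

**Lemma C.2.** *Assume (T1), allow any kernel, and let $0<\delta_1<u_*$. There are $F_1$ and $C$ such that the following holds for all sufficiently large $\beta$. A planar trajectory with $\theta\in\Omega$, $F\ge F_1$ and $R\le1$ reaches, in finite time, a state with*

$$\theta\in\Omega,\qquad u\ge u_*-\delta_1,\qquad R\le C\log\beta .$$

*Proof.* Assume $u<u_*-\delta_1$ initially, since otherwise there is nothing to prove. Consider the maximal interval on which

$$\theta\in\Omega,\qquad R<\sqrt F,\qquad u<u_*-\delta_1.\tag{C.2}$$

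The constants below do not depend on $\beta$ or $F_1$, provided both exceed fixed thresholds.

On this interval, $\|E\|\le\sqrt F+F/\beta$ and $F\le2\beta+2\|E\|+C_0$. For large $\beta$ these imply

$$F\le3\beta,\qquad\|E\|\le2\sqrt F,\qquad\|W_Q\|_{\rm op},\|W_K\|_{\rm op}\le2\sqrt\beta .$$

By (C.1) and Lemma A.1, $|\beta u^2-F|\le C\sqrt F$. Taking $F_1$ large, we have $\beta u^2\ge F/2$.

At a given time, shift $\theta^*$ so that $\theta_0^*=\theta_0$. The direction $\vartheta=\theta^*-\theta$ then has bounded length. Concavity gives $\partial_\vartheta u_p\ge u_*-u_p$, and hence

$$\partial_\vartheta m_p\ge2\beta u_p(u_*-u_p)-C\sqrt F .$$

A pair with $u_p>u_*-\delta_1/2$ satisfies $m_p-m_{\min}\ge\beta\delta_1^2/4-C\sqrt\beta$. Such pairs have total weight $\sum\mu_p\le Ce^{-c\beta}$. The remaining pairs have total weight at least $1/3$, and each has $2\beta u_p(u_*-u_p)\ge\delta_1\beta u$. Therefore

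$$\partial_\vartheta F\ge\tfrac13\delta_1\beta u-C\sqrt F-C\beta e^{-c\beta}\ge c\sqrt{\beta F}.$$

The metric on the compact torus of angles is comparable to the Euclidean one, so $F'\ge c\beta F$. Meanwhile,

$$R'\le\sqrt\beta\big(\|\nabla_{W_Q}F\|_F+\|\nabla_{W_K}F\|_F\big)\le8\beta .$$

Together these give $R\le1+C\log F$. Choose $F_1$ so that $1+C\log F<\sqrt F$ for all $F\ge F_1$.

The interval is finite in $s$, because $F$ grows exponentially and is at most $3\beta$. It is finite in $\tau$, because $\mathcal L\ge e^{-3\beta}$. The first condition in (C.2) cannot fail at its end, since $\beta u^2\ge F/2$. The second cannot fail by the choice of $F_1$. So the third fails, as required. $\square$

### C.4 A LARGE PLANAR MARGIN FORCES ONE TURN

**Lemma C.3.** *Let $\theta\in\Omega$ and $u\ge u_*-\delta_1$. Under (T1), the bounds (5) hold if $\delta_1$ is sufficiently small. Under (T1) and (T2), $\theta_j-\theta_0-\omega j\to0$ uniformly as $\delta_1\to0$.*

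*Proof.* Let $\Delta_t=\theta_{t+1}-\theta_t$ for $t\le N-2$, and put $\Delta_{-1}=\Delta_{N-1}=2\pi-\theta_{N-1}+\theta_0$. Take a two sided condition $a$ with target $t$, and set $z=\theta_a-\theta_t$. Its two neighboring distractors give

$$u^4\le4\sin\frac{\Delta_t}2\,\sin\Big(\frac{\Delta_t}2-z\Big)\sin\frac{\Delta_{t-1}}2\,\sin\Big(\frac{\Delta_{t-1}}2+z\Big).\tag{C.3}$$

All four angles lie in $(0,\pi)$. They are the angles $\phi_p,\psi_p$, or their supplements for a pair joining $0$ and $N-1$.

Under (T1), this applies to $1\le t\le N-2$. Concavity of $\log\sin$ gives

$$u^2\le1-\cos\frac{\Delta_{t-1}+\Delta_t}2 .$$

For small $\delta_1$ we obtain $\Delta_{t-1}+\Delta_t\ge2\tilde\omega$, where $\tilde\omega=(1-1/N)\omega$. Hence $\theta_j-\theta_i\ge(j-i-1)\tilde\omega$ for $i\le j$. The target $N-2$ sees address $0$, so $\theta_{N-2}-\theta_0<2\pi$. For $j\le N-2$ it follows that

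$$(j-2)\omega\le\theta_j-\theta_0\le2\pi-(N-3-j)\tilde\omega\le(j+4)\omega ,$$

which proves (5).

Under (T2), multiply (C.3) over all $N$ targets. The resulting $4N$ angles have mean $\omega/2$, and the product of their sines is at least $(u^2/2)^{2N}$. By strict concavity, this product has the maximum $(\gamma_\circ/2)^{2N}$, attained only when all angles equal $\omega/2$. Compactness gives the claim. $\square$

## D THE SPINDLE IS A TRAP

Sections D.1 and D.2 assume (T1) and (T2) and allow any $D\ge2$.

### D.1 STRICT LOCAL OPTIMALITY IN EVERY WIDTH

Let $\mathcal Y$ be the compact set of points $y=(M,h_0,\dots,h_{N-1})$ with unit vectors $h_j$ and nuclear norm $\|M\|_*\le1$. A training state determines such a point through $M=W_Q^\top W_K/\rho$. It satisfies $\Phi\le\bar\Phi(y)$, where

$$\bar\Phi(y)=\max_{\text{unit }(h_a)_{a\in\mathcal A}}\ \min_{(a,j)}h_a^\top M(h_{t_a}-h_j)$$

is continuous. Let $\mathcal S\subset\mathcal Y$ consist of the points

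$$h_j=\cos(\omega j)n_1+\sin(\omega j)n_2,\qquad M=\tfrac12(\ell_1n_1^\top+\ell_2n_2^\top),$$

where $(n_1,n_2)$ and $(\ell_1,\ell_2)$ are orthonormal pairs.

**Lemma D.1.** *In a neighborhood of $\mathcal S$ we have $\bar\Phi\le\gamma_\circ/2$, with equality only on $\mathcal S$.*

*Proof.* Write the top singular values of $M$ as $\sigma(1+\alpha)$ and $\sigma(1-\alpha)$, with $\alpha\ge0$. The third satisfies $\sigma_3\le1-2\sigma$, where $\sigma_3=0$ if $D=2$. Use the top right singular vectors to identify their span with $\mathbb C$. With a suitable orientation, the projection of $h_j$ onto this plane is

$$z_j=r_je^{\mathrm i\theta_j},\qquad\theta_j=\theta_\circ+\omega j+\nu_j,\qquad\sum_j\nu_j=0,\qquad r_j\le1 .$$

Near $\mathcal S$, the quantities $1-2\sigma$, $\alpha$, $\nu_j$ and $1-r_j$ are small. All estimates below are uniform in $\theta_\circ$. Indices are cyclic, $\langle\cdot\rangle$ denotes the average over them, and $|\nu|^2=\langle\nu_t^2\rangle$.

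Let $T=\operatorname{diag}(1+\alpha,1-\alpha)$. Let $H_t>0$ be the distance from $Tz_t$ to the line through $Tz_{t-1}$ and $Tz_{t+1}$. The nearest point on that line is close to their midpoint, so it is a convex combination of them. Apply the same convex combination to the two neighboring margins of a two sided condition with target $t$. Cauchy–Schwarz gives

$$\bar\Phi\le\big(\sigma^2H_t^2+4\sigma_3^2\big)^{1/2}.$$

We may assume $\bar\Phi>0$. Averaging logarithms yields

$$\log(2\bar\Phi)\le\log(2\sigma)+O(\sigma_3^2)+\langle\log H_t\rangle\le-\tfrac12(1-2\sigma)+\langle\log H_t\rangle .\tag{D.1}$$

**Radii.** Each $H_t$ is homogeneous of degree one in $(r_j)$. By cyclic symmetry, every partial derivative $\partial_{r_j}\langle\log H_t\rangle$ equals $1/N$ on $\mathcal S$. These derivatives remain positive nearby. Replacing all radii by one therefore increases $\langle\log H_t\rangle$, strictly unless they already equal one.

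**Angles and anisotropy.** For unit radii, put

$$\Delta_t=\omega+\nu_{t+1}-\nu_t,\qquad \varphi_t=\theta_\circ+\omega t+\tfrac12(\nu_{t-1}+\nu_{t+1}).$$

The chord through $z_{t\pm1}$ has unit normal $e^{\mathrm i\varphi_t}$, and its distance from $z_t$ is $2\sin(\Delta_{t-1}/2)\sin(\Delta_t/2)$. Applying $T$ divides this distance by $\|T^{-1}e^{\mathrm i\varphi_t}\|$. Thus

$$H_t=2\sin\frac{\Delta_{t-1}}2\,\sin\frac{\Delta_t}2\cdot\frac{1-\alpha^2}{|1-\alpha e^{2\mathrm i\varphi_t}|}.$$

Up to an error $O((\alpha+|\nu|)^3)$, Taylor expansion gives

$$\langle\log H_t\rangle=\log\gamma_\circ-\frac{\langle(\nu_{t+1}-\nu_t)^2\rangle}{4\sin^2(\omega/2)}-\alpha^2+\alpha\langle\cos2\varphi_t\rangle+\frac{\alpha^2}2\langle\cos4\varphi_t\rangle .$$

The smallest nonzero eigenvalue of the cycle Laplacian is $4\sin^2(\omega/2)$, so the second term is at most $-|\nu|^2$.

Since $N\ge5$, both $e^{2\mathrm i\omega t}$ and $e^{4\mathrm i\omega t}$ average to zero. Hence $\langle\cos4\varphi_t\rangle=O(|\nu|)$ and $\langle\sin^2(2\theta_\circ+2\omega t)\rangle=\frac12$. Expanding the cosine and applying Cauchy–Schwarz gives $|\langle\cos2\varphi_t\rangle|\le\sqrt2|\nu|+O(|\nu|^2)$. Altogether,

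$$\langle\log H_t\rangle\le\log\gamma_\circ-|\nu|^2+\sqrt2\,\alpha|\nu|-\alpha^2+O\big((\alpha+|\nu|)^3\big).$$

The quadratic form is negative definite. With (D.1), this proves the inequality. Equality requires $2\sigma=1$, all $r_j=1$, $\alpha=0$ and $\nu=0$. These conditions describe $\mathcal S$. $\square$

### D.2 CONVERGENCE INSIDE THE TRAP

Let $w=(W_Q,W_K)$. The normalized state $(w/\sqrt\rho,h)$ lies on a product of spheres $\mathcal X$. The normalized margins $\hat m_p=m_p/\rho$ are polynomials on $\mathcal X$.

Call a number *critical* if it equals $\min_p\hat m_p(x)$ at a point $x$ where a convex combination of the gradients on $\mathcal X$ of the minimizing $\hat m_p$ vanishes.

There are finitely many critical numbers. To see this, consider the semialgebraic set of such points together with their convex weights $\lambda_p$, and split it according to the support of the weights. Every semialgebraic set is a finite union of connected smooth manifolds (Bochnak et al., 1998). Along a smooth path in one of these manifolds, all supported margins have a common value. Its derivative is $\sum_p\lambda_p\,d\hat m_p=0$, so it is constant.

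By Lemma D.1, we can choose a relatively open neighborhood $\mathcal U\subset\mathcal Y$ of $\mathcal S$ and a number $\delta_0>0$ such that:

- the conclusion of Lemma D.1 holds on $\overline{\mathcal U}$;
- $\bar\Phi<\gamma_\circ/2-\delta_0$ on $\partial\mathcal U$;
- no critical number lies in $[\gamma_\circ/2-\delta_0,\gamma_\circ/2)$.

Define the smoothed margin and the open set

$$\tilde\Phi=\frac{F-C_0}\rho,\qquad\mathcal T_D=\big\{F>F_0,\ y\in\mathcal U,\ \tilde\Phi>\gamma_\circ/2-\delta_0\big\}.$$

**Lemma D.2.** *For any kernel, a trajectory that enters $\mathcal T_D$ has $\tilde\Phi\to\gamma_\circ/2$ and $\operatorname{dist}(y,\mathcal S)\to0$, and satisfies the conclusions of Theorem 3.1(ii).*

*Proof.* Whenever $F\ge F_0$, Lemma A.1 gives $0\le\Phi-\tilde\Phi\le2C_0/\rho$. Also $1\le m_p\le2\rho$, so $\rho\ge\frac12$.

By homogeneity, $\rho'=\langle w,\nabla_wF\rangle=2\bar m$. The radial part of $\nabla_wF$ thus has squared length $2\bar m^2/\rho$. Put $\mathcal G=\sum_p\mu_p\operatorname{grad}_{\mathcal X}\hat m_p$, using the round metrics. The tangential parts of the gradient of $F$ in $w$ and $h$ are $\sqrt\rho\,\mathcal G_w$ and $\rho\,\mathcal G_h$. Therefore $F'\ge2\bar m^2/\rho+c\rho\|\mathcal G\|^2$, and

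$$\tilde\Phi'\ge\frac{2\bar m(\bar m-F+C_0)}{\rho^2}+c\|\mathcal G\|^2\ge c\|\mathcal G\|^2.\tag{D.2}$$

Since $\tilde\Phi\le\bar\Phi$, the trajectory cannot reach $\partial\mathcal U$.

The time $s$ tends to infinity. Otherwise $\rho'\le4\rho$ would bound $\rho$, and hence bound $\mathcal L$ away from zero, contradicting $\int\mathcal L\,d\tau<\infty$. Since $\rho'\ge2$, we obtain $\rho\to\infty$.

The increasing function $\tilde\Phi$ has a limit in $(\gamma_\circ/2-\delta_0,\gamma_\circ/2]$. By (D.2), $\mathcal G\to0$ along a sequence of times tending to infinity. Pass to a subsequence on which the normalized states and the weights $\mu_p$ converge. By Lemma A.1, the limiting weights have sum at least $\frac12$ and vanish on pairs that do not minimize the limiting margin. The limit of $\tilde\Phi$ is therefore critical, and must equal $\gamma_\circ/2$.

Thus $\Phi\to\gamma_\circ/2$ and $\mathcal L\to0$. By Lemma D.1, every limit point of $y$ lies in $\mathcal S$.

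Consider any limit point of the normalized state, with projections $\hat W_Q,\hat W_K$. For a two sided condition with target $t$, the average of the two neighboring margins is $\gamma_\circ h_a^\top Mh_t$. This is at least $\gamma_\circ/2$, while $\|Mh_t\|=\frac12$. Hence $h_a=2Mh_t$. Moreover,

$$1=\sum_{r=1}^2\langle\hat W_Q\ell_r,\hat W_Kn_r\rangle\le\frac12\sum_{r=1}^2\big(\|\hat W_Q\ell_r\|^2+\|\hat W_Kn_r\|^2\big)\le1 .$$

Equality gives $\hat W_Q\ell_r=\hat W_Kn_r$ for $r=1,2$. These two vectors have Gram matrix $(\ell_r^\top Mn_l)_{r,l}=\frac12I$. Consequently the normalized keys have inner products $\frac12\cos(\omega(i-j))$, and each two sided query equals its target key. This holds at every limit point, which proves (6). $\square$

### D.3 PROOFS OF THE MAIN STATEMENTS

*Proof of Theorem 3.1.* Choose $\delta_1$ small, then $F_1$ from Lemma C.2, and then $\beta$ large. By Lemmas C.1 and C.2, the planar orbit $X$ reaches a state with

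$$\theta\in\Omega,\qquad u\ge u_*-\delta_1,\qquad R=O(\log\beta).$$

At this state, $W_Q/\sqrt\beta$ and $W_K/\sqrt\beta$ equal $I+O(\log\beta/\beta)$. By (C.1),

$$F\ge\beta(u_*-\delta_1)^2-O(\log\beta).$$

Lemma C.3 gives (5). Lemma C.1(b) transfers these conclusions to the randomly initialized trajectory. This proves (i).

Assume (T2) as well, and regard the planar part of $X$ as a trajectory in dimension two. At the same state, its weight scale is $2\beta(1+o(1))$, its matrix $M$ is $\frac12I+o(1)$, and its smoothed margin is at least $\frac12(u_*-\delta_1)^2-o(1)$ as $\beta\to\infty$. By Lemma C.3, its keys are as close to a regular polygon as we wish when $\delta_1$ is small. Thus, for suitable $\delta_1$ and all large $\beta$, this state lies in $\mathcal T_2$.

By Lemma D.2, the planar part approaches $\mathcal S$, its weight scale diverges, and its smoothed margin tends to $\gamma_\circ/2$. The complementary blocks of both projections stay equal to $\sqrt\beta I$, so they become negligible after normalization. The full orbit $X$ therefore enters $\mathcal T_D$ at a finite time. The same is true of each orthogonal image of $X$.

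The set $\mathcal T_D$ is open. By Lemma C.1(b), for almost every $Z$ the trajectory from (3) also enters it when $\epsilon$ is sufficiently small. Lemma D.2 in dimension $D$ proves (ii). $\square$

*Proof of Corollary 3.2.* The given state is planar, with $R=0$. Its angles satisfy $0<\phi_p<\pi/2$ and $|\psi_p|<\pi$, and positivity of (7) gives $\psi_p>0$. Hence $\theta\in\Omega$. For large $\beta$ it has $F\ge F_1$. The preceding argument, starting from Lemma C.2, shows that its trajectory enters $\mathcal T_D$. So do all trajectories that start sufficiently close to it. $\square$

*Proof of Proposition 4.1.* Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $[0,2\pi)$. For each integer $1\le\Delta<N$, Hoeffding's inequality gives

$$\Pr\Big[\frac1n\sum_r\cos(\Delta\omega_r)\ge\frac12\Big]\le e^{-n/8}\le\frac1N .$$

Some choice avoids all $N-1$ events. For that choice, set

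$$h_j=\frac1{\sqrt n}\bigoplus_{r=1}^n(\cos j\omega_r,\sin j\omega_r),\qquad h_a=h_{t_a}.$$

Let $W_Q=W_K$ be $\sqrt\beta$ times the projection onto these $2n$ coordinates. Then $\rho=2n\beta$ and $m_{\min}\ge\beta/2$. For large $\beta$, we have $F>F_0$ and $\tilde\Phi\ge1/(5n)$. The derivation of (D.2) used only $F\ge F_0$. Hence $\Phi\ge\tilde\Phi\ge1/(5n)$ at all later times. $\square$
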